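\documentclass[oneside,11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\codim}{codim}

\begin{document}

\title{Optimal Rates for Threshold Coding of Projections\\ in $l_2$ Norm Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We study estimation of the squared $l_2$ norm of a vector from $n$ linear measurements, each coded with at most $m$ thresholds. The norm lies in a fixed known range, $n\to\infty$, and the dimension grows faster than $n$. Uncoded Gaussian projections give relative variance $2/n$. Li (2015) showed that with 1 bit and 2 bits per projection the coefficient 2 becomes 3.066 and 2.236.\\

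\noindent We determine, up to constant factors, how close to 2 any design can bring this coefficient. If the projection directions are fixed in advance, the smallest possible excess over 2 is of order $m^{-2}$, even with arbitrarily dependent directions and adaptive thresholds. Li's scheme therefore has the optimal order in this class. If the directions may be adaptive, the smallest possible excess is of order $m^{-4}$. A single adaptive direction attains that order, and lowers the 1-bit coefficient to $2(\pi-2)=2.283$. No fixed number of thresholds attains 2.\\

\noindent The adaptive lower bound comes from a geometric inequality. If $Z$ is standard Gaussian in $\R^n$ and $K$ is an intersection of $2n$ half-spaces with $\Pr(Z\in K)>0$, then $\Var(|Z|^2\mid Z\in K)\ge c\,n\Pr(Z\in K)^{4/n}$.
\end{abstract}

\section{Introduction}

Let $x\in\R^N$ be unknown. We wish to estimate $\Lambda=|x|^2=\sum_i x_i^2$ from
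\begin{align}
y_j=\ip{s_j}{x},\qquad j=1,\dots,n,
\end{align}
when only a few bits of each $y_j$ are kept. This is the case $\alpha=2$ of the coding problem for $\alpha$-stable random projections studied by Li~\cite{Li}. There the $s_j$ are independent Gaussian vectors, and $|y_j|$ is compared with preset thresholds. With the best thresholds, the relative variance is asymptotically $V/n$, where $V=3.066$, $2.236$ and $2.106$ for 2, 4 and 6 cells. Without coding, $V=2$.

These values are optimized over the thresholds of one design. We ask how much of the excess $V-2$ can be removed by changing the design, and whether a fixed number of thresholds can remove all of it.

\subsection{Threshold Schemes}

An \emph{$m$-threshold scheme} first draws a random seed, independent of $x$. At step $j$ it uses the seed and the earlier codes to choose a vector $s_j\in\R^N$ and a partition of $\R$ into at most $m+1$ intervals. The $j$th code is the index of the interval containing $y_j$. The estimate $\hat\Lambda$ is any function of the seed and the $n$ codes. For a fixed $R>1$, the risk is
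\begin{align}
r=\sup_{1\le |x|^2\le R}E\big(\hat\Lambda/\Lambda-1\big)^2 .
\end{align}

The scheme has \emph{fixed directions} if the $s_j$ depend on the seed alone. Its thresholds may still be adaptive. The schemes of~\cite{Li} have fixed directions, with each threshold on $|y_j|$ counted as two thresholds on $y_j$. So do $\Sigma\Delta$ quantizers with fixed linear feedback, since they quantize a fixed linear combination of measurements shifted by a function of earlier codes.

For $n\to\infty$ and $N/n\to\infty$, Theorems~\ref{thm_upper} and~\ref{thm_lower} give the best asymptotic value of $nr$:
\begin{align}\notag
2+\Theta(m^{-2})\ \text{ with fixed directions},\qquad 2+\Theta(m^{-4})\ \text{ in general}.
\end{align}
The constants are absolute in the lower bounds and depend on $R$ in the upper bounds. With $b$-bit interval indices, the two rates are $4^{-b}$ and $16^{-b}$.

\subsection{Estimation from Quantized Measurements}

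For independent samples that are quantized separately, it is classical that the loss of Fisher information has order $m^{-2}$~\cite{Poor,FB}. Our upper bound for fixed directions is an instance of this fact. Lower bounds for sequential quantization are given in~\cite{KD,BHO}, in models where each message is computed from one of several independent samples and from earlier messages. Those models do not cover measurements that mix the samples, and Theorem~\ref{thm_upper} shows that mixing can change the exponent.

One-bit norm estimation is also studied in~\cite{KSW}. Adaptive thresholds~\cite{BFNPW} and $\Sigma\Delta$ quantization~\cite{SWY} give much faster rates once $n$ exceeds the dimension or the sparsity of $x$. We work in the opposite regime. There we know of no earlier lower bound above 2 that holds for arbitrary directions.

\section{Estimation Using Full Information, and the Loss from Coding}

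If the $s_j$ are independent standard Gaussian vectors, the $y_j$ are independent $N(0,\Lambda)$ variables, and $\frac1n\sum y_j^2$ has risk $2/n$. We now express the cost of coding in geometric terms.

Let $Z$ be standard Gaussian in $\R^n$, with law $\gamma$. A \emph{slab partition} is a finite partition $\mathcal P$ of $\R^n$ into cells of the form
\begin{align}\notag
K=\{z:\ \ip{a_j}{z}\in I_j,\ j=1,\dots,n\},
\end{align}
where the $I_j$ are intervals. It has \emph{common normals} if the same $a_1,\dots,a_n$ serve for all cells. Ignoring null cells, define its loss and its entropy per coordinate by
\begin{align}\notag
L(\mathcal P)=\sum_{K}\gamma(K)\Var\big(|Z|^2\mid Z\in K\big),\qquad
h(\mathcal P)=\frac1n\sum_K\gamma(K)\log\frac1{\gamma(K)} .
\end{align}

\begin{lemma}\label{lem_red}
Suppose that, for every $n$, every slab partition of $\R^n$ with at most $(m+1)^n$ cells has $L(\mathcal P)\ge \ell n$. Then every sequence of $m$-threshold schemes with $n\to\infty$ and $N/n\to\infty$ satisfies $\liminf nr\ge 2+\ell$. For schemes with fixed directions, the hypothesis is needed only for partitions with common normals.

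\noindent\textbf{Proof:} See Appendix~\ref{app_red}.\hfill$\Box$
\end{lemma}

\section{1-Bit Coding and Estimation}

The signs of Gaussian projections say nothing about $\Lambda$. Once they are known, however, the sum of the magnitudes is a linear measurement:
\begin{align}\notag
\sum_j|y_j|=\Big\langle \sum_j \mathrm{sgn}(y_j)\,s_j,\ x\Big\rangle .
\end{align}
This one number can be read accurately with $o(n)$ further comparisons.

The same idea applies to any function $g$ that is affine on each interval of the code. Let $\xi\sim N(0,1)$ and put
\begin{align}\notag
\mu(\Lambda)=E\,g(\sqrt\Lambda\,\xi),\qquad \rho(\Lambda)=\mathrm{corr}\big(g(\sqrt\Lambda\,\xi),\ \xi^2\big).
\end{align}
Assume $\rho>0$ on $[1,R]$, which makes $\mu$ increasing there. Let $n_2=\lceil n^{2/3}\rceil$ and $n_1=n-n_2$.
\begin{itemize}
\item \textbf{Round 1.} Code $n_1$ independent Gaussian projections. Given the codes, $\bar g=\frac1{n_1}\sum_j g(y_j)$ is a known affine function of $x$.
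\item \textbf{Round 2.} Compare $\bar g$ with $n_2$ equally spaced points of $[\mu(1),\mu(R)]$, using one 1-bit measurement for each.
\item \textbf{Output.} The comparisons give a value $\tilde g\in[\mu(1),\mu(R)]$ within $O(n^{-2/3})$ of the point of that interval nearest to $\bar g$. Return $\hat\Lambda=\mu^{-1}(\tilde g)$.
\end{itemize}
If $g$ is constant on each interval, $\bar g$ is known after Round 1 and Round 2 is omitted.

\begin{lemma}\label{lem_mom}
Uniformly in $N$ and in $x$ with $1\le\Lambda\le R$, this scheme satisfies
\begin{align}\label{eq_V}
n\,E\big(\hat\Lambda/\Lambda-1\big)^2\le \frac{2}{\rho(\Lambda)^2}+o(1).
\end{align}
\textbf{Proof:} See Appendix~\ref{app_upper}.\hfill$\Box$
\end{lemma}

\begin{theorem}\label{thm_1bit}
For every $R>1$ there are two-round schemes with one bit per measurement and $\limsup nr\le 2(\pi-2)=2.283\ldots$, uniformly in $N$.

\noindent\textbf{Proof:} Take $g(y)=|y|$. Since $\Cov(|\xi|,\xi^2)=\sqrt{2/\pi}$ and $\Var|\xi|=1-2/\pi$, we have $\rho^2=1/(\pi-2)$ for all $\Lambda$.\hfill$\Box$
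\end{theorem}

The number $1/(\pi-2)$ is Fisher's efficiency of the mean absolute deviation~\cite{Fisher}. The coefficient 3.066 of~\cite{Li} needs a threshold tuned to the unknown $\Lambda$, whereas 2.283 holds on the whole range. The price is a second access to $x$.

\section{Multi-Bit Coding and Estimation}

\subsection{Upper Bounds}

With 2 bits, use the thresholds $0$ and $\pm1.25\sqrt{\Lambda_0}$, and let $g$ be the least squares piecewise affine fit to $y^2$ under $N(0,\Lambda_0)$. Numerically, the coefficient in (\ref{eq_V}) at $\Lambda=\Lambda_0$ is about 2.025, compared with 2.236 in~\cite{Li}. For large $m$, replacing constant pieces by affine pieces doubles the exponent.

\begin{theorem}\label{thm_upper}
For every $R>1$ there is a constant $C_R$ such that, for all $m\ge1$ and uniformly in $N$:
\begin{enumerate}
\item[(a)] there are $m$-threshold schemes with independent Gaussian directions and preset thresholds for which $\limsup nr\le 2+C_R\,m^{-2}$;
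\item[(b)] there are two-round $m$-threshold schemes, with at most one adaptive direction, for which $\limsup nr\le 2+C_R\,m^{-4}$.
\end{enumerate}
\textbf{Proof:} See Appendix~\ref{app_upper}.\hfill$\Box$
\end{theorem}

\subsection{Lower Bounds}

Our main result is that neither exponent can be improved.

\begin{theorem}\label{thm_lower}
There is an absolute constant $c>0$ with the following property. Fix $m\ge1$ and $R>1$, and take any sequence of $m$-threshold schemes with $n\to\infty$ and $N/n\to\infty$.
\begin{enumerate}
\item[(a)] If the schemes have fixed directions, then $\liminf nr\ge 2+c\,m^{-2}$.
\item[(b)] In all cases, $\liminf nr\ge 2+c\,m^{-4}$.
\end{enumerate}
\end{theorem}

It follows from two inequalities that hold in every dimension.

\begin{theorem}\label{thm_poly}
Let $K\subset\R^n$ be a nonempty intersection of $k$ open half-spaces. Then
\begin{align}
\Var\big(|Z|^2\mid Z\in K\big)\ \ge\ \frac{n\,\gamma(K)^{4/n}}{4\cdot10^{6}\,(1+2k/n)^{8}} .
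\end{align}
\textbf{Proof:} See Appendix~\ref{app_poly}.\hfill$\Box$
\end{theorem}

The exponent $4/n$ is sharp. A centered cube of small side $t$ has conditional variance about $nt^4/180$ and $\gamma(K)^{1/n}\approx t/\sqrt{2\pi}$. Some dependence on $k$ is also necessary. The centered ball of radius $\sqrt n/2$ has measure $e^{-\Theta(n)}$, but its conditional variance stays bounded as $n$ grows.

\begin{theorem}\label{thm_common}
There is an absolute constant $c'>0$ such that every slab partition of $\R^n$ with common normals satisfies $L(\mathcal P)\ge c'\,n\,e^{-2h(\mathcal P)}$.

\noindent\textbf{Proof:} See Appendix~\ref{app_common}.\hfill$\Box$
\end{theorem}

\noindent\textbf{Proof of Theorem~\ref{thm_lower}:} A partition with at most $(m+1)^n$ cells has $h\le\log(m+1)\le\log 2m$. Part (a) then follows from Theorem~\ref{thm_common} and Lemma~\ref{lem_red}. For (b), each cell is, up to a null set, an intersection of at most $2n$ open half-spaces. Theorem~\ref{thm_poly} and Jensen's inequality give, with $c''>0$ absolute,
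\begin{align}\notag
L(\mathcal P)\ge c''n\sum_K\gamma(K)\,\gamma(K)^{4/n}\ge c''n\,e^{-4h(\mathcal P)}\ge c''n\,(2m)^{-4},
\end{align}
and Lemma~\ref{lem_red} applies again.\hfill$\Box$\\

The argument uses $m$ only to count cells. Suppose that thresholds are allocated unevenly and adaptively, but each seed allows at most $2^{bn}$ sequences of interval indices. The same proof then gives an excess of at least $c\,4^{-b}$ with fixed directions and $c\,16^{-b}$ in general.

\section{Extension and Future Work}

The constants in our lower bounds are very small. They settle the exponents but not the best coefficient for a given $m$. In particular, we do not know whether dependent fixed directions can beat 3.066 with one bit, or what the best adaptive 1-bit coefficient is.

The lower bounds count intervals. They give little for a code with few labels and very many intervals, such as a periodic quantizer. They also use the log-concavity of the Gaussian law, so the corresponding problem for $\alpha<2$ needs other ideas.

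\section{Conclusion}

For $l_2$ norm estimation in high dimension, threshold coding always raises the variance coefficient above 2. With $m$ thresholds and fixed directions, independent Gaussian projections already achieve the optimal order $m^{-2}$ of the excess. One adaptive direction improves the order to $m^{-4}$, and further adaptivity cannot improve it again.

\appendix

\section{Proof of Lemma~\ref{lem_red}}\label{app_red}

\textbf{Reduction to dimension $n$.} Fix the seed and assume $N\ge n$. At step $j$ choose a unit vector $e_j$, depending only on the earlier codes, that is orthogonal to $e_1,\dots,e_{j-1}$ and satisfies $s_j\in\mathrm{span}(e_1,\dots,e_j)$. With fixed directions, choose the $e_j$ independently of the codes. Put $w_j=\ip{e_j}{x}$.

The first $j$ codes are functions of $w_1,\dots,w_j$. The set of $w\in\R^n$ that produce a given code sequence is $\{w:\ip{a_j}{w}\in I_j,\ j\le n\}$, where $a_j$ lists the coordinates of $s_j$ in the basis belonging to that sequence. These sets form a slab partition with at most $(m+1)^n$ cells. It has common normals if the directions are fixed. Dilations preserve these properties.

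Now let $x\sim N(0,e^\theta I_N/N)$. By induction on $j$, given $w_1,\dots,w_{j-1}$, the component of $x$ orthogonal to $e_1,\dots,e_{j-1}$ is a centered isotropic Gaussian with variance $e^\theta/N$ per coordinate. Hence $w=(e^\theta/N)^{1/2}Z$ with $Z$ standard Gaussian. The codes reveal the cell $K$ of $Z$ in a dilated partition $\mathcal P_\theta$. Their score for $\theta$ is $S=\frac12E(|Z|^2-n\mid Z\in K)$. By the law of total variance,
\begin{align}\notag
E S^2=\tfrac14\big(2n-L(\mathcal P_\theta)\big)\le \tfrac n4(2-\ell).
\end{align}

\textbf{From information to risk.} We use the van Trees argument~\cite{GL}. Clipping $\hat\Lambda$ to $[1,R]$ does not increase $r$, so assume it is clipped. Draw $\theta$ from a $C^1$ density $p$ with compact support in $(0,\log R)$ and $J_p=\int p'^2/p<\infty$. Put $T=\hat\Lambda e^{-\theta}-1$. Integration by parts in $\theta$ gives $E[T(S+p'/p)]=1+ET$. Since $S$ has mean zero given $\theta$ and the seed,
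\begin{align}\label{eq_vt}
1-\|T\|_2\le \|T\|_2\,\big(n(2-\ell)/4+J_p\big)^{1/2}.
\end{align}

The ratio $\Lambda e^{-\theta}$ has mean 1 and variance $2/N$. For small fixed $\eta>0$, the event $|\Lambda e^{-\theta}-1|\le\eta$ implies $\Lambda\in[1,R]$. Its complement has probability at most $2/(N\eta^2)$, and $|T|\le R$ always. Therefore
\begin{align}\notag
\|T\|_2\le(1+\eta)\sqrt r+(1+R/\eta)\sqrt{2/N}=(1+\eta)\sqrt r+o(n^{-1/2}).
\end{align}
If $nr\to V<\infty$ along a subsequence, (\ref{eq_vt}) gives $1\le(1+\eta)^2V(2-\ell)/4$. Letting $\eta\to0$, we get $V\ge4/(2-\ell)\ge2+\ell$.\hfill$\Box$

\section{Proofs of Lemma~\ref{lem_mom} and Theorem~\ref{thm_upper}}\label{app_upper}

\textbf{Lemma~\ref{lem_mom}.} Write $y=\sqrt\Lambda\,\xi$. Differentiating the Gaussian density shows that $\mu$ is smooth, with $\mu'(\Lambda)=\Cov(g(y),\xi^2)/(2\Lambda)>0$. Let $U=|\tilde g-\mu(\Lambda)|$. Then $U\le|\bar g-\mu(\Lambda)|+O(n^{-2/3})$, so uniformly on $[1,R]$,
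\begin{align}\notag
nEU^2\le\Var g(y)+o(1),\qquad EU^4=O(n^{-2}).
\end{align}
Taylor's formula for $\mu^{-1}$ gives $|\hat\Lambda-\Lambda|\le U/\mu'(\Lambda)+O(U^2)$. Finally, $\Var g(y)/(\Lambda\mu'(\Lambda))^2=2/\rho(\Lambda)^2$.\hfill$\Box$\\

\noindent\textbf{Theorem~\ref{thm_upper}.} Put $\epsilon=E(y^2-g(y))^2/\Var(y^2)$. If $\epsilon\le1/2$, then $\rho>0$ and $\rho^2\ge1-\epsilon$, so $2/\rho^2\le2+4\epsilon$.

Use the thresholds $\tan\big(\frac{\pi i}{m+1}-\frac\pi2\big)$, $i=1,\dots,m$. Let $u(y)$ be the point nearest to 0 in the closure of the interval containing $y$. Since $0\le\arctan|y|-\arctan|u(y)|\le\pi/(m+1)$,
\begin{align}\notag
|y-u(y)|\le\frac{\pi(1+y^2)}{m+1}.
\end{align}
For (a), take $g=u^2$. It is piecewise constant and, up to a null set, depends only on $|y|$, as the codes of~\cite{Li} do. Here $|y^2-g|\le2|y|\,|y-u|$, so $\epsilon=O_R(m^{-2})$. For (b), take $g=2uy-u^2$. Then $y^2-g=(y-u)^2$, so $\epsilon=O_R(m^{-4})$.

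Lemma~\ref{lem_mom} now gives both claims for $m\ge m_0(R)$. For smaller $m$, use $g(y)=1\{y>1\}$, which has $\rho>0$ on $[1,R]$, and enlarge $C_R$.\hfill$\Box$

\section{Proof of Theorem~\ref{thm_poly}}\label{app_poly}

We bound the variance from below by testing against the Gaussian divergence of a vector field. Ball, Barthe and Naor~\cite{BBN} bound Fisher information in a similar way. Our field is built from the Hessian of the logarithmic barrier of $K$, the matrix that defines Dikin's ellipsoid~\cite{Dikin}. This choice avoids any assumption on the angles between the facets.

Write $K=\{z: d_i(z)>0,\ i\le k\}$, where $d_i(z)=\ip{a_i}{z}-t_i$ and $a_i\ne0$. Let $E_K$ and $\Var_K$ refer to $Z$ conditioned on $K$. For $0<\lambda\le1$ and $z\in K$, define
\begin{align}\notag
H_0=\sum_{i}\frac{a_ia_i^T}{d_i^2},\qquad H=\lambda^{-1}I+H_0,\qquad W=H^{-1},\qquad q=\ip{z}{Wz}.
\end{align}
Note that $W\preceq\lambda I$. Put $A=E_K\,q$ and $B=E_K\tr W^2$. Let $\nu(\lambda)$ be the expected fraction, under $E_K$, of eigenvalues of $H_0$ that are at most $1/\lambda$.

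\begin{lemma}\label{lem_field}
For every $\lambda\in(0,1]$,
\begin{align}
2A^2&\le(4A+B)\Var_K|Z|^2,\label{eq_f1}\\
B&\le\lambda A+4\lambda\sqrt{nA}.\label{eq_f2}
\end{align}
\end{lemma}

\noindent\textbf{Proof:} \emph{Step 1: integration by parts.} For a smooth vector field $X$ on $K$, put $\delta X=\ip zX-\dv X$ and $\|X\|_H^2=\ip X{HX}$. Call $X$ \emph{admissible} if $\|X\|_H$ and $|\delta X|$ are bounded on $K$ by a polynomial in $|z|$. We claim that then $E_K\,\delta X=0$.

Take a smooth $\chi:\R\to[0,1]$ equal to 0 on $(-\infty,1]$ and to 1 on $[2,\infty)$. Let $\chi_\varepsilon=\prod_i\chi(d_i/\varepsilon)$. Since $|X|\le\|X\|_H$, Gaussian integration by parts applies to $\chi_\varepsilon X$ and gives $E_K[\chi_\varepsilon\,\delta X]=E_K\ip X{\nabla\chi_\varepsilon}$. Because $|\ip{a_i}X|\le d_i\|X\|_H$, the last integrand is at most $2k\|\chi'\|_\infty\|X\|_H$ in absolute value. It tends to 0 pointwise on $K$ as $\varepsilon\to0$. Dominated convergence proves the claim.\\

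\emph{Step 2: the field.} Let
\begin{align}\notag
F=Wz,\qquad \alpha_i=\ip{a_i}F/d_i,\qquad b_i=W^{1/2}a_i/d_i .
\end{align}
Then
\begin{align}\label{eq_q}
\|F\|_H^2=q=|F|^2/\lambda+|\alpha|^2\le|z|^2,\qquad \sum_ib_ib_i^T\preceq I .
\end{align}
Differentiating $HF=z$ gives the Jacobian matrix
\begin{align}\notag
DF=W\Big(I+2\sum_i\alpha_i\frac{a_ia_i^T}{d_i^2}\Big)=W^{1/2}MW^{-1/2},\qquad M=W+2\sum_i\alpha_ib_ib_i^T .
\end{align}
By (\ref{eq_q}), $\sum_j\ip{b_i}{b_j}^2\le|b_i|^2\le1$ for each $i$. Hence the Frobenius norm satisfies
\begin{align}\notag
\Big\|\sum_i\alpha_ib_ib_i^T\Big\|_{\rm F}^2=\sum_{i,j}\alpha_i\alpha_j\ip{b_i}{b_j}^2\le|\alpha|^2 .
\end{align}
As $M$ is symmetric, it follows that
\begin{align}\label{eq_M}
\tr\big((DF)^2\big)=\|M\|_{\rm F}^2\le2\tr W^2+8|\alpha|^2 .
\end{align}

\emph{Step 3: proof of (\ref{eq_f1}).} Put $G=\delta F=q-\tr M$. The product rule gives
\begin{align}\notag
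\delta\big(|z|^2F\big)=|z|^2G-2q,\qquad
\delta\big(GF+(DF)F\big)=G^2-|F|^2-\tr\big((DF)^2\big).
\end{align}
These two fields and $F$ are admissible, by (\ref{eq_q}), (\ref{eq_M}) and $\|(DF)F\|_H\le\|M\|_{\rm F}\sqrt q$. Therefore
\begin{align}\notag
E_KG=0,\qquad E_K\big[|Z|^2G\big]=2A,\qquad E_KG^2\le8A+2B.
\end{align}
The Cauchy--Schwarz inequality gives (\ref{eq_f1}).\\

\emph{Step 4: proof of (\ref{eq_f2}).} Let $X=WF$ and $\beta_i=\ip{a_i}X/d_i$. Since $W\preceq\lambda^2H$, we have $|\beta|^2\le\|X\|_H^2=\ip F{WF}\le\lambda^2q$. Differentiating $HX=F$ and taking the trace,
\begin{align}\notag
\dv X=\tr W^2+2\sum_i\alpha_i\ip{b_i}{Wb_i}+2\sum_i\beta_i|b_i|^2 .
\end{align}
We have $\sum|b_i|^4\le\sum|b_i|^2\le n$. So each of the two sums is at most $\lambda\sqrt{nq}$ in absolute value. Also $\ip zX=|F|^2\le\lambda q$. Thus $X$ is admissible, and $E_K\,\delta X=0$ yields $B\le\lambda A+4\lambda E_K\sqrt{nq}$. Jensen's inequality gives (\ref{eq_f2}).\hfill$\Box$\\

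The next lemma says that a cell of large measure forces $H_0$ to have many small eigenvalues.

\begin{lemma}\label{lem_vol}
\begin{align}\label{eq_vol}
\int_0^1\big(1-\nu(\lambda)\big)\frac{d\lambda}\lambda\ \le\ \frac2n\log\frac1{\gamma(K)}+1+4\log\Big(1+\frac{2k}n\Big).
\end{align}
\end{lemma}

\noindent\textbf{Proof:} For $t\ge0$ we have $\int_0^1 1\{t>1/\lambda\}\,d\lambda/\lambda\le\log(1+t)$. So the left side is at most $\frac1nE_K\log\det(I+H_0)$.

Let $\Sigma$ be the covariance matrix of $Z$ given $K$. We use three known facts.
\begin{itemize}
\item A standard Gaussian vector conditioned on a convex set has $\Sigma\preceq I$ and log-concave marginals~\cite{BL}.
\item A log-concave density on $\R$ with variance 1 is bounded by 1~\cite{LV}.
\item For positive semidefinite matrices, $\tr(P+Q)^{1/4}\le\tr P^{1/4}+\tr Q^{1/4}$~\cite{McC}.
\end{itemize}
Put $P=\Sigma^{1/2}(I+H_0)\Sigma^{1/2}$ and $\sigma_i^2=\ip{a_i}{\Sigma a_i}$. Then $\tr P^{1/4}\le n+\sum_i(\sigma_i/d_i)^{1/2}$. The variable $d_i/\sigma_i$ is positive with density at most 1, so $E_K(\sigma_i/d_i)^{1/2}\le\int_0^1u^{-1/2}du=2$. By the arithmetic--geometric mean inequality and Jensen's inequality,
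\begin{align}\notag
E_K\log\det P\le4n\log\Big(\frac1nE_K\tr P^{1/4}\Big)\le4n\log(1+2k/n).
\end{align}

The conditional density of $Z$ is at most $(2\pi)^{-n/2}/\gamma(K)$. Its differential entropy is therefore at least $\log\gamma(K)+\frac n2\log2\pi$. That entropy is at most $\frac n2\log2\pi e+\frac12\log\det\Sigma$, the entropy of a Gaussian with the same covariance. Hence $-\log\det\Sigma\le n+2\log(1/\gamma(K))$. Since $\det(I+H_0)=\det P/\det\Sigma$, the lemma follows.\hfill$\Box$\\

We will combine (\ref{eq_vol}) with the following observation. Suppose $\lambda_0,p>0$ and $\nu(\lambda)\le\min\{1,(\lambda_0/\lambda)^p\}$ on $(0,1]$. Then
\begin{align}\label{eq_int}
\int_0^1\big(1-\nu(\lambda)\big)\frac{d\lambda}\lambda\ge\log\frac1{\lambda_0}-\frac1p .
\end{align}
For $\lambda_0\ge1$ the right side is negative. Otherwise, integrate over $[\lambda_0,1]$.\\

\noindent\textbf{Completion of the proof.} Let $v=\frac1n\Var_K|Z|^2>0$, $a=A/(n\lambda^2)$ and $b=B/(n\lambda^2)$. Each eigenvalue of $H_0$ that is at most $1/\lambda$ gives an eigenvalue of $W$ that is at least $\lambda/2$. Hence $\nu(\lambda)/4\le b\le1$.

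Inequality (\ref{eq_f2}) gives $b\le a+4\sqrt a$. Together with $b\le1$, this implies $a\ge b^2/25$. Since $2a^2/(4a+b)$ increases with $a$, inequality (\ref{eq_f1}) gives
\begin{align}\notag
\frac v{\lambda^2}\ge\frac{2a^2}{4a+b}\ge\frac{2b^3}{725}\ge\Big(\frac{\nu(\lambda)}{29}\Big)^3 .
\end{align}
So (\ref{eq_int}) applies with $\lambda_0=(29^3v)^{1/2}$ and $p=2/3$. Comparing with (\ref{eq_vol}),
\begin{align}\notag
29^3v\ge e^{-5}\,\gamma(K)^{4/n}(1+2k/n)^{-8}.
\end{align}
Finally, $29^3e^5<4\cdot10^6$.\hfill$\Box$

\section{Proof of Theorem~\ref{thm_common}}\label{app_common}

In Appendix~\ref{app_poly} the lower bound on $A$ had order $n\lambda^2$. With common normals we improve it, on average over the cells, to order $n\lambda$.

Describe the interior of each cell by at most $2n$ half-spaces with normals among $\pm a_1,\dots,\pm a_n$. Define $H_0$, $W$ and $q$ at almost every $z$ using the cell that contains $z$. Let $\bar A$, $\bar B$ and $\bar\nu$ be the averages of $A$, $B$ and $\nu$ over the cells, with weights $\gamma(K)$. By (\ref{eq_f1}) and the Cauchy--Schwarz inequality,
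\begin{align}\label{eq_avg}
2\bar A^2\le(4\bar A+\bar B)\,L(\mathcal P),\qquad\text{where }\ \bar B\le n\lambda^2\le n\lambda .
\end{align}

\emph{Step 1: $W/\lambda$ is an average of projections.} This identity is known from determinantal sampling~\cite{MDK}, and we include its short proof. Fix $z$, and let $C$ be the matrix with one column $\sqrt\lambda\,a_i/d_i$ for each half-space of the cell. Then $W=\lambda(I+CC^T)^{-1}$. For a set $J$ of columns, let $V_J$ be their span and $\omega_J$ their Gram determinant, with $\omega_\emptyset=1$. For any $u\in\R^n$, the Cauchy--Binet formula gives
\begin{align}\notag
\det(I+CC^T)=\sum_J\omega_J,\qquad \det(I+CC^T+uu^T)=\sum_J\omega_J\big(1+\dist(u,V_J)^2\big).
\end{align}
The ratio of these determinants is $1+\ip u{Wu}/\lambda$. With $p_J=\omega_J/\sum_{J'}\omega_{J'}$, we obtain
\begin{align}\label{eq_dpp}
\ip u{Wu}=\lambda\sum_Jp_J\dist(u,V_J)^2,\qquad \tr W=\lambda\sum_Jp_J\codim V_J .
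\end{align}
The second identity follows from the first by summing over an orthonormal basis.\\

\emph{Step 2: $Z$ is far from all these subspaces.} Define
\begin{align}\notag
\kappa(z)=\min_V\frac{n^2\dist(z,V)^2}{(\codim V)^3},
\end{align}
where $V$ ranges over the proper subspaces spanned by subsets of $\{a_1,\dots,a_n\}$, including $\{0\}$. This family does not depend on $z$, which is where we use common normals.

At most $\binom nd\le(en/d)^d$ of these subspaces have codimension $d$. For each of them, $\dist(Z,V)^2\sim\chi^2_d$. Chernoff's bound $\Pr(\chi_d^2\le td)\le(et)^{d/2}$, with $t=sd^2/n^2$, gives for every $s>0$
\begin{align}\notag
\Pr\big(\kappa(Z)\le s\big)\le\min\Big\{1,\ \sum_{d\ge1}(e^3s)^{d/2}\Big\}\le9\sqrt s .
\end{align}
Consequently $E\kappa^{-1/3}\le\int_0^\infty\min\{1,9t^{-3/2}\}\,dt\le13$.\\

\emph{Step 3: the bound on $\bar A$.} Let $\tau=\tr W/(n\lambda)\in(0,1]$. Then $E\tau\ge\bar\nu(\lambda)/2$. Taking $u=z$ in (\ref{eq_dpp}) and using Jensen's inequality,
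\begin{align}\notag
q\ge\frac{\lambda\kappa}{n^2}\sum_Jp_J(\codim V_J)^3\ge n\lambda\,\kappa\,\tau^3 .
\end{align}
By H\"older's inequality, $E\tau\le E\tau^{3/4}\le(E\kappa\tau^3)^{1/4}(E\kappa^{-1/3})^{3/4}$. Hence
\begin{align}\notag
\bar A\ge n\lambda\,\bar\nu(\lambda)^4/C_1,\qquad C_1=16\cdot13^3 .
\end{align}

\emph{Step 4: conclusion.} Put $\ell=L(\mathcal P)/n>0$. Since $4\bar\nu^4/C_1\le1$, the last bound and (\ref{eq_avg}) give $\ell\ge\lambda\,\bar\nu(\lambda)^8/C_1^2$ for all $\lambda\in(0,1]$. So (\ref{eq_int}) applies to $\bar\nu$ with $\lambda_0=C_1^2\ell$ and $p=1/8$. Averaging (\ref{eq_vol}) over the cells, with $k\le2n$, we get
\begin{align}\notag
\log\frac1{C_1^2\ell}-8\le2h(\mathcal P)+1+4\log5 .
\end{align}
This is the claim, with $c'=e^{-9}\,5^{-4}\,C_1^{-2}$.\hfill$\Box$

\begin{thebibliography}{99}
\small
\bibitem{BBN} K. Ball, F. Barthe, and A. Naor. Entropy jumps in the presence of a spectral gap. \emph{Duke Math. J.}, 119, 2003.
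\bibitem{BFNPW} R. Baraniuk, S. Foucart, D. Needell, Y. Plan, and M. Wootters. Exponential decay of reconstruction error from binary measurements of sparse signals. \emph{IEEE Trans. Inform. Theory}, 63, 2017.
\bibitem{BHO} L. P. Barnes, Y. Han, and A. \"Ozg\"ur. Lower bounds for learning distributions under communication constraints via Fisher information. \emph{J. Mach. Learn. Res.}, 21, 2020.
\bibitem{BL} H. J. Brascamp and E. H. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{J. Funct. Anal.}, 22, 1976.
\bibitem{Dikin} I. I. Dikin. Iterative solution of problems of linear and quadratic programming. \emph{Soviet Math. Dokl.}, 8, 1967.
\bibitem{FB} R. C. Farias and J.-M. Brossier. Scalar quantization for estimation: from an asymptotic design to a practical solution. \emph{IEEE Trans. Signal Process.}, 62, 2014.
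\bibitem{Fisher} R. A. Fisher. A mathematical examination of the methods of determining the accuracy of an observation by the mean error, and by the mean square error. \emph{Mon. Not. R. Astron. Soc.}, 80, 1920.
\bibitem{GL} R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1, 1995.
\bibitem{KD} A. Kipnis and J. C. Duchi. Mean estimation from one-bit measurements. arXiv:1901.03403.
\bibitem{KSW} K. Knudson, R. Saab, and R. Ward. One-bit compressive sensing with norm estimation. arXiv:1404.6853.
\bibitem{Li} P. Li. Binary and multi-bit coding for stable random projections. arXiv:1503.06876, 2015.
\bibitem{LV} L. Lov\'asz and S. Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms}, 30, 2007.
\bibitem{McC} C. A. McCarthy. $c_p$. \emph{Israel J. Math.}, 5, 1967.
\bibitem{MDK} M. Mutn\'y, M. Derezi\'nski, and A. Krause. Convergence analysis of block coordinate algorithms with determinantal sampling. In \emph{AISTATS}, 2020.
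\bibitem{Poor} H. V. Poor. Fine quantization in signal detection and estimation. \emph{IEEE Trans. Inform. Theory}, 34, 1988.
\bibitem{SWY} R. Saab, R. Wang, and \"O. Y{\i}lmaz. Quantization of compressive samples with stable and robust recovery. arXiv:1504.00087.
\end{thebibliography}

\end{document}
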